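# Does Adafactor Converge Like Adam?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adafactor replaces Adam's second-moment matrix by a rank-one surrogate and clips the resulting update. Its known stochastic guarantees assume light-tailed noise, remove or relax the clipping, and depend polynomially on $1/\varepsilon$, where the stabilizer $\varepsilon$ defaults to $10^{-30}$. Which of these restrictions are necessary? We show that the first is not, and that the other two are. With any constant clipping threshold, Adafactor can drive a smooth convex objective to infinity under bounded symmetric noise. With exact gradients on $m\times n$ matrices, its optimally tuned complexity is $\Theta(\Delta L/(\varepsilon\sqrt{mn}))$, where $L$ is the smoothness and $\Delta$ the initial gap. Without clipping, it converges under finite variance $\sigma^2$, and its sharp large-horizon rate is $\sigma(\Delta L/(\varepsilon T))^{1/4}$.

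## 1. Introduction

Optimizer memory is a major cost in large-scale training. For an $m\times n$ weight matrix, Adam (Kingma and Ba, 2015) stores $mn$ second moments. Adafactor (Shazeer and Stern, 2018) stores only their row and column sums, reconstructs a rank-one preconditioner from them, and clips the preconditioned update. It has been used to train large language models such as T5 (Raffel et al., 2020) and is often treated as a cheaper substitute for Adam. The unfactored methods have well-developed nonconvex guarantees that depend only logarithmically on the stabilizer (Défossez et al., 2022; Liu, 2026). This explains why a negligible stabilizer is safe for them.

Much less is known about the factored method. The closest work is by Hong and Lin (2025), who obtain near-optimal rates in the horizon $T$ with exact gradients and under sub-Gaussian noise. Their bounds are polynomial in $1/\varepsilon$. Their stochastic results either omit clipping or let the threshold grow, and they reach the optimal exponent for a second-moment decay different from the default. To our knowledge, it has remained open whether stochastic Adafactor converges with a constant threshold, and whether the dependence on $\varepsilon$ can be made logarithmic.

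We answer both questions negatively and determine the correct dependence on $\varepsilon$. We also prove convergence of the unclipped method under finite variance, with the optimal exponent in $T$ for the default decay. The failure we find differs from the known ones. The counterexamples for Adam (Reddi et al., 2018) disappear when the memory is long enough (Zhang et al., 2022), whereas ours holds for every memory schedule. The bias of clipped SGD is at most of the order of the noise (Koloskova et al., 2023) and vanishes under symmetry (Chen et al., 2020). In our example the noise is symmetric and the gradient stays arbitrarily larger than the noise.

## 2. Setup

Let $f:\mathbb R^{m\times n}\to\mathbb R$ with $m,n\ge2$. Norms and inner products are Frobenius, and $\odot$ is the entrywise product. Given stochastic gradients $G_t$, a stabilizer $\varepsilon>0$, and weights $\theta_t\in[0,1]$ with $\theta_1=1$, set
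$$
V_{t,ij}=(1-\theta_t)V_{t-1,ij}+\theta_t(G_{t,ij}^2+\varepsilon).
$$
Adafactor keeps only the row sums $R_{t,i}$, the column sums $C_{t,j}$, and the total $S_t$ of $V_t$. With step sizes $\alpha_t>0$ and thresholds $D_t\in(0,\infty]$, it performs
$$
W_{t,ij}=\sqrt{\frac{S_t}{R_{t,i}C_{t,j}}},\qquad U_t=W_t\odot G_t,\qquad X_{t+1}=X_t-\alpha_t\min\Big\{1,\frac{D_t}{\|U_t\|}\Big\}U_t. \tag{1}
$$
The defaults of Shazeer and Stern (2018) are $\varepsilon=10^{-30}$, $\theta_t=t^{-0.8}$, $D_t=\sqrt{mn}$, and the relative step size
$$
\alpha_t=\max\{10^{-3},\|X_t\|/\sqrt{mn}\}\cdot\min\{10^{-2},t^{-1/2}\}. \tag{2}
$$
We call the method *unclipped* if $D_t=\infty$. Its *unfactored* counterpart uses $W_{t,ij}=V_{t,ij}^{-1/2}$.

We use the standard smoothness and bounded-variance assumptions. With $f_*=\inf f$ and $\mathcal F_t=\sigma(G_1,\dots,G_t)$, they read
$$
\|\nabla f(X)-\nabla f(X')\|\le L\|X-X'\|,\qquad f(X_1)-f_*\le\Delta, \tag{SM}
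$$
$$
\mathbb E[G_t\mid\mathcal F_{t-1}]=\nabla f(X_t),\qquad \mathbb E\big[\|G_t-\nabla f(X_t)\|^2\mid\mathcal F_{t-1}\big]\le\sigma^2. \tag{BV}
$$
Write $\bar\varepsilon=\varepsilon\sqrt{mn}$. Since $n\varepsilon\le R_{t,i}\le S_t$ and $m\varepsilon\le C_{t,j}\le S_t$,
$$
1/\sqrt{S_t}\le W_{t,ij}\le\sqrt{S_t}/\bar\varepsilon. \tag{W}
$$
Our stochastic rates concern the *small-stabilizer regime*
$$
mn\varepsilon\le10^{-8}\min\{\sigma^2,\Delta L\}. \tag{E}
$$

**Remark 1.** If $\varepsilon$ dominates all squared gradient entries, then $W_t$ is nearly constant and Adafactor reduces to SGD or clipped SGD. Condition (E) describes the opposite regime, for which the default is designed. We have not optimized any numerical constants.

## 3. Open Problem

**Open problem.** *Under (SM) and (BV), does Adafactor converge with a constant clipping threshold? With or without clipping, does it admit a guarantee that is logarithmic in $1/\varepsilon$? If not, what is the correct dependence on $\varepsilon$?*

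The natural benchmark is the rate of SGD (Ghadimi and Lan, 2013), which is minimax optimal (Arjevani et al., 2023). For large $T$, it is
$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(X_t)\|=O\big((\Delta L\sigma^2/T)^{1/4}\big). \tag{3}
$$
We begin with the positive result. All proofs are in Appendix A.

**Proposition 1 (Convergence under finite variance).** *Assume (E), and consider unclipped Adafactor with $\theta_t=t^{-c}$, $c\in(1/2,1]$, and $\alpha_t=\sqrt{\Delta\varepsilon/(L\sigma^2T)}$. There is $T_0=T_0(\Delta,L,\sigma,\varepsilon,c)$ such that, for every $T\ge T_0$ and every problem satisfying (SM) and (BV), with probability at least $3/4$,*
$$
\frac1T\sum_{t=1}^T\|\nabla f(X_t)\|\le O\bigg(\sigma\Big(\frac{\Delta L}{\varepsilon T}\Big)^{1/4}\bigg). \tag{4}
$$
*The hidden constant is absolute.*

Proposition 1 needs neither light tails nor bounded gradients, and it covers the default $c=0.8$. Its exponent in $T$ matches (3), and the dimension does not appear. However, it requires $\sigma^2/\varepsilon$ times as many iterations as SGD and says nothing about clipping. The next section shows that both limitations belong to the algorithm.

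## 4. Technical Barriers

All three barriers come from the numerator $S_t$ in (1). If $G_t$ is always $\operatorname{diag}(\mu,\tau)$ with $\mu\gg\tau\gg\sqrt\varepsilon$, then $U_t\approx\operatorname{diag}(1,\mu/\tau)$. The smaller gradient entry receives the larger update, and therefore determines the clipping factor for the whole matrix. A very small noise in that entry can suppress exactly those steps that would have decreased the objective.

**Proposition 2 (Divergence under symmetric noise).** *Let $m,n\ge18$ and $\sigma\ge600\sqrt{\varepsilon\max\{m,n\}}$. Consider Adafactor with any $X_1$, any schedule $(\theta_t)$, and any constant threshold $D<\infty$. Let the step sizes either follow (2), or be predictable and uniformly bounded with $\sum_t\alpha_t=\infty$.*

*For every $\Gamma>0$ and $p\in(0,1)$, there are a convex $1$-smooth function $f$ attaining its minimum and a matrix $Z$ with $\|Z\|\le\sigma$ such that the following holds. If $G_t=\nabla f(X_t)\pm Z$ with independent fair signs, then with probability at least $1-p$,*
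$$
\inf_{t\ge1}\|\nabla f(X_t)\|\ge\Gamma\qquad\text{and}\qquad f(X_t)\to\infty.
$$

**Remark 2.** Proposition 2 applies with all hyperparameters at their defaults. The oracle is uniform sampling from a sum of two convex functions. The cause is the factorization: in the region where Adafactor ascends, every update of the unfactored method is a descent direction, for both signs of the noise.

The next result shows that no tuning removes the polynomial dependence on $\varepsilon$, even without noise.

**Proposition 3 (Exact-gradient complexity).** *Let $G_t=\nabla f(X_t)$ and $mn\varepsilon\le\delta^2\le\Delta L/144$.*

*(i) Let $\alpha_t,\theta_t,D_t$ be arbitrary deterministic functions of the iterates and gradients observed so far. There is an $f$ satisfying (SM) such that $\|\nabla f(X_t)\|>\delta$ for all $t\le1+\Delta L/(36\bar\varepsilon)$.*

*(ii) With $\theta_t=1$, $D_t=1/2$, and $\alpha_t=\sqrt{2\bar\varepsilon}/L$, every $f$ satisfying (SM) has $\|\nabla f(X_t)\|\le\delta$ for some $t\le1+4\Delta L/\bar\varepsilon$.*

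The complexity is thus $\Theta(\Delta L/(\varepsilon\sqrt{mn}))$ throughout this range of accuracies. For example, take $m=n=1000$, $\Delta L=1$, $\delta=1/12$, and the default $\varepsilon$. Gradient descent needs at most $288$ steps. Every tuning of the remaining Adafactor parameters needs more than $10^{25}$ in the worst case.

With noise, the factor $1/\varepsilon$ also enters the leading term of the complexity.

**Proposition 4 (A matching stochastic lower bound).** *Assume (E), and consider unclipped Adafactor with $\theta_t=t^{-c}$, $c\in(1/2,1]$. There are an absolute constant $\kappa>0$ and $T_0=T_0(\Delta,L,\sigma,\varepsilon,m,n,c)$ such that the following holds. For every $T\ge T_0$ and every deterministic sequence $\alpha_1\ge\dots\ge\alpha_T>0$, there is a problem satisfying (SM) and (BV) on which, with probability at least $3/4$,*
$$
\min_{t\le T}\|\nabla f(X_t)\|\ge\kappa\,\sigma\Big(\frac{\Delta L}{\varepsilon T}\Big)^{1/4}.
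$$

Hence (4) is sharp in all parameters, for every matrix shape, even if one returns the best iterate. The proof uses rare one-sided outliers in a block with almost no gradient. The factorization turns them into long jumps, and each jump climbs one step of a staircase. This cancels the progress made along the informative coordinate unless the step size is very small.

The constant-slope corridor and the two-point outlier oracle are as in the AdamW construction of Yu et al. (2026). There the outliers inflate the denominator, while here they must leave it small. Prescribing derivatives along a trajectory is a standard lower-bound device (Cartis et al., 2010; Drori and Shamir, 2020; Jiang et al., 2025).

Propositions 1 and 4 are large-horizon statements, and $T_0$ grows as $\varepsilon\to0$. The oracle in Proposition 4 depends on the history, as (BV) permits. For growing thresholds, other memory schedules, or nonmonotone step sizes, our lower bound is the one in Proposition 3.

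## Appendix A. Derivations Behind the Bounds

Throughout, $\beta_t=1-\theta_t$ and $s_t=\|G_t\|^2+mn\varepsilon$. Then $S_t=\sum_{k\le t}\pi_{k,t}s_k$, where
$$
\pi_{k,t}=\theta_k\prod_{j=k+1}^t\beta_j\le\theta_k,\qquad\sum_{k\le t}\pi_{k,t}=1.
$$
If $\theta_t=t^{-c}$ with $c\in(1/2,1]$, then $\beta_t\ge1/4$ for $t\ge2$ and $0\le1/\theta_{t+1}-1/\theta_t\le1$. With $u=1/\theta_k$, the latter gives $\beta_j\le(u+j-k-1)/(u+j-k)$ for $j>k$. The product telescopes, so in this case
$$
\pi_{k,t}\le\frac1{1+t-k}. \tag{5}
$$

**A bound on the updates.** For these schedules, we claim that on every trajectory and for every $k$,
$$
\sum_{t\le k}\|U_t\|^2\le\frac4\varepsilon\sum_{t\le k}(s_t+S_t). \tag{U}
$$
Define
$$
\Phi_t=\frac n{2m}\sum_i\frac1{R_{t,i}}+\frac m{2n}\sum_j\frac1{C_{t,j}}\le\frac1\varepsilon.
$$
By the AM–GM inequality, $1/(RC)\le n/(2mR^2)+m/(2nC^2)$. For $t\ge2$,
$$
\frac{\theta_t\sum_jG_{t,ij}^2}{R_{t,i}^2}\le\frac{R_{t,i}-\beta_tR_{t-1,i}}{R_{t,i}^2}\le\frac1{\beta_tR_{t-1,i}}-\frac1{R_{t,i}},
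$$
and likewise for columns. Hence $\theta_t\|U_t\|^2\le S_t(\Phi_{t-1}/\beta_t-\Phi_t)$. Substituting $S_t=\beta_tS_{t-1}+\theta_ts_t$ in the first product gives
$$
\|U_t\|^2\le\frac{S_{t-1}\Phi_{t-1}-S_t\Phi_t}{\theta_t}+\frac{4s_t}\varepsilon.
$$
The same AM–GM step gives $\|U_1\|^2\le S_1\Phi_1\le s_1/\varepsilon$. Summation by parts, with $1/\theta_2\le2$ and $1/\theta_{t+1}-1/\theta_t\le1$, proves (U).

**Proof of Proposition 1.** Write $\nabla_t=\nabla f(X_t)$ and $\alpha=\alpha_t$. Let $\tau$ be the first $t\le T$ with $f(X_t)-f_*>96\Delta$, and set $\tau=T+1$ if there is none. The event $\{t<\tau\}$ belongs to $\mathcal F_{t-1}$. On it, smoothness and (E) give
$$
\|\nabla_t\|\le M_0:=\sqrt{192\Delta L},\qquad\mathbb E[s_t\mid\mathcal F_{t-1}]\le\|\nabla_t\|^2+2\sigma^2\le M^2:=M_0^2+2\sigma^2.
$$
In particular, $\mathbb E[S_t\mathbf 1\{t<\tau\}]\le M^2$. Put
$$
\mathcal A=\mathbb E\sum_{t<\tau}\|\nabla_t\|,\qquad Q=\mathbb E\sum_{t<\tau}(s_t+S_t).
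$$
Using (5) for the second inequality, we have
$$
Q\le2M^2T,\qquad Q\le4\sigma^2T+(2+\log T)M_0\mathcal A. \tag{6}
$$

We compare $W_t$ with a predictable proxy, in the manner of Ward et al. (2019). For $t\ge2$, let $\widetilde W_t=W_{t-1}/\sqrt{\beta_t}$ and $\|Y\|_t^2=\langle Y,\widetilde W_t\odot Y\rangle$. By (W), the entries of $\widetilde W_t$ lie between $1/\sqrt{S_{t-1}}$ and $2\sqrt{S_{t-1}}/\varepsilon$. Each ratio $W_{t,ij}/\widetilde W_{t,ij}$ has the form
$$
\sqrt{\frac{1+z_0}{(1+z_1)(1+z_2)}},\qquad0\le z_0,z_1,z_2\le\frac{4\theta_ts_t}\varepsilon.
$$
It therefore differs from $1$ by at most $\max\{\sqrt{z_0},\sqrt{z_1}+\sqrt{z_2}\}\le4\sqrt{\theta_ts_t/\varepsilon}$. By Cauchy–Schwarz,
$$
|\langle\nabla_t,(W_t-\widetilde W_t)\odot G_t\rangle|\le4\|\nabla_t\|_t\Big(\frac{2\theta_t\sqrt{S_{t-1}}}{\varepsilon^2}\Big)^{1/2}s_t.
$$
Taking conditional expectations and using Young's inequality, on $\{2\le t<\tau\}$,
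$$
\mathbb E[\langle\nabla_t,U_t\rangle\mid\mathcal F_{t-1}]\ge\frac{\|\nabla_t\|^2}{2\sqrt{S_{t-1}}}-\frac{16\theta_tM^4\sqrt{S_{t-1}}}{\varepsilon^2}.
$$
For the first step, $\mathbb E|\langle\nabla_1,U_1\rangle|\le M_0M/\sqrt\varepsilon$.

Now sum $f(X_{t+1})\le f(X_t)-\alpha\langle\nabla_t,U_t\rangle+L\alpha^2\|U_t\|^2/2$ over $t<\tau$ and apply (U). With $\mathcal B=\mathbb E\sum_{2\le t<\tau}\|\nabla_t\|^2/\sqrt{S_{t-1}}$, we obtain
$$
\mathbb E[f(X_\tau)-f_*]+\frac\alpha2\mathcal B\le\Delta+\frac{2\Delta Q}{\sigma^2T}+\alpha\Big(\frac{M_0M}{\sqrt\varepsilon}+\frac{16M^5}{\varepsilon^2}\sum_{t\le T}\theta_t\Big). \tag{7}
$$
The last term tends to zero because $c>1/2$. Two applications of Cauchy–Schwarz also give
$$
\mathcal A\le M_0+\mathcal B^{1/2}(TQ)^{1/4}. \tag{8}
$$
Inserting the first bound of (6) into (7) and (8) shows $\mathcal A=O(T^{3/4})$, with a constant depending only on $\Delta,L,\sigma,\varepsilon,c$. The second bound of (6) then gives $Q\le5\sigma^2T$ for large $T$.

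Thus the right side of (7) is at most $12\Delta$ for $T\ge T_0$. It follows that $\Pr(\tau\le T)\le1/8$ and
$$
\frac{\mathcal A}T\le\frac{M_0}T+\Big(\frac{24\sqrt5\,\Delta\sigma}{\alpha T}\Big)^{1/2}\le8\sigma\Big(\frac{\Delta L}{\varepsilon T}\Big)^{1/4},
$$
after enlarging $T_0$. By Markov's inequality, $\sum_{t<\tau}\|\nabla_t\|\le8\mathcal A$ with probability at least $7/8$. A union bound proves (4). ∎

**The corridor.** All lower bounds use the convex function
$$
h_\Delta(u)=\int_{-\infty}^u\min\{1,(3/2+z/\Delta)_+\}\,dz.
$$
It vanishes for $u\le-3\Delta/2$ and equals $\Delta+u$ for $u\ge-\Delta/2$. Its derivative takes values in $[0,1]$ and is $1/\Delta$-Lipschitz.

**Proof of Proposition 2.** Let $\rho=\sigma/4$, $\tau=\sigma/600$, and $\mu=\max\{10\sigma,D\sigma,2\Gamma\}$. We define two matrices supported on the leading $18\times18$ block. The first is
$$
A=\operatorname{diag}(\mu,\tau,\rho,\dots,\rho),
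$$
with sixteen copies of $\rho$. The nonzero entries of the second are
$$
B_{11}=\sqrt{\mu^2-\tau^2-12\rho^2},\qquad B_{12}=B_{21}=\tau,
$$
$$
B_{ii}=-\rho/2,\qquad B_{1i}=B_{i1}=\sqrt3\rho/2\qquad(3\le i\le18).
$$
The matrices $A\odot A$ and $B\odot B$ have the same row sums and the same column sums. Set $\bar G=(A+B)/2$ and $Z=(A-B)/2$. Then $\|\bar G\|\ge\mu/2\ge\Gamma$. Since $\mu\ge40\rho$,
$$
\|Z\|^2\le\Big(\frac{13\rho^2}{2\mu}\Big)^2+\frac34\tau^2+15\rho^2\le16\rho^2=\sigma^2.
$$

First run Adafactor on the linear function $F(X)=\langle\bar G,X-X_1\rangle$, so that $G_t$ is uniform on $\{A,B\}$. For any schedule $(\theta_t)$, the accumulators are constant. They satisfy $R_i=A_{ii}^2+n\varepsilon$ and $C_i=A_{ii}^2+m\varepsilon$ for $i\le18$, and $S\ge\mu^2$. Let $w_{ij}=(R_iC_j)^{-1/2}$. Since $\varepsilon\max\{m,n\}\le\tau^2$, on the leading block we have
$$
w_{ij}\le\frac1{A_{ii}A_{jj}},\qquad w_{22}\ge\frac1{2\tau^2},\qquad w_{ii}\ge\frac{0.99}{\rho^2}\quad(i\ge3).
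$$
Consequently,
$$
\langle\bar G,w\odot A\rangle\le1+\frac12+\frac{16}4=\frac{11}2,\qquad\|w\odot A\|\ge\frac1{2\tau},
$$
$$
\langle\bar G,w\odot B\rangle\le1-\frac{16\cdot0.99}8+\frac{\tau+12\rho}\mu\le-\frac12,\qquad\|w\odot B\|^2\le\frac{35}{\mu^2}+\frac4{\rho^2}\le\frac9{\rho^2}.
$$
The clipped update equals $\min\{\sqrt S,D/\|w\odot G_t\|\}\,w\odot G_t$. Its scalar factor is at most $2D\tau$ when $G_t=A$, and at least $D\rho/3=50D\tau$ when $G_t=B$. Therefore
$$
F(X_{t+1})-F(X_t)\ge11D\tau\,\alpha_t\xi_t,\qquad\xi_t=\begin{cases}-1,&G_t=A,\\2,&G_t=B.\end{cases}
$$
The $\xi_t$ are independent with mean $1/2$.

We claim that $\sum_t\alpha_t\xi_t=+\infty$ almost surely. For bounded predictable steps, the martingale $\sum_{k\le t}\alpha_k(\xi_k-1/2)$ has predictable variation $O(\sum_{k\le t}\alpha_k)$. The martingale strong law makes it $o(\sum_{k\le t}\alpha_k)$, which proves the claim.

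For rule (2), the bound $\|X_{t+1}-X_t\|\le D\alpha_t$ gives $\alpha_{t+1}/\alpha_t=1+O(t^{-1/2})$ deterministically. Split time into consecutive blocks, where a block starting at $t$ has length $\lceil t^{1/4}\rceil$. Within a block, the step size varies by a factor $1+o(1)$. By Hoeffding's inequality and Borel–Cantelli, the average of $\xi_t$ is at least $1/4$ on all but finitely many blocks. Each late block thus contributes at least $1/8$ of its total step size. These totals have infinite sum, and each is negligible compared with the sum of the preceding ones. The claim follows.

Hence $F(X_t)\to\infty$, and $\inf_tF(X_t)$ is finite almost surely. Choose $\Delta\ge\|\bar G\|^2$ so large that $\inf_tF(X_t)\ge-\Delta/2$ with probability at least $1-p$. The function $f=h_\Delta\circ F$ is convex and $1$-smooth, and attains its minimum. On the event just described, the runs on $f$ and $F$ with the same signs coincide, and $\nabla f(X_t)=\bar G$ for all $t$. ∎

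To verify Remark 2, use the unfactored weights with gradients in $\{A,B\}$. Entry $(1,1)$ contributes at least $B_{11}^2/\sqrt{\mu^2+\varepsilon}\ge\mu/2$ to $\langle\bar G,U_t\rangle$. Negative contributions come only from the sixteen entries $B_{ii}$ with $i\ge3$. There $V_{t,ii}\ge\rho^2/4$, so their total magnitude is at most $4\rho<\mu/2$.

**The staircase.** Let $E_{11}$ be the matrix unit at $(1,1)$, and let $J$ be a unit matrix orthogonal to it. Write $x=\langle E_{11},X-X_1\rangle$ and $y=\langle J,X-X_1\rangle$. Put $H=\sqrt{\Delta L}/2$. Given $0<\delta,\omega\le H/2$ and a nonempty closed set $Y\subset\mathbb R$, define
$$
\psi(0)=0,\qquad\psi'(y)=-\omega+\min\Big\{H,\frac L2\operatorname{dist}(y,Y)\Big\},
$$
$$
F(X)=2\delta x+\psi(y),\qquad f=h_\Delta\circ F. \tag{9}
$$
We have $\|\nabla F\|^2\le2H^2=\Delta L/2$, and $\nabla F$ is $L/2$-Lipschitz. Thus $\nabla f=h_\Delta'(F)\nabla F$ is $L$-Lipschitz, and $f$ satisfies (SM). Wherever $F\ge-\Delta/2$,
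$$
\nabla f=2\delta E_{11}+\psi'(y)J,\qquad\|\nabla f\|\ge2\delta.
$$
Between consecutive points $y$ and $y+\ell$ of $Y$, the function $\psi'+\omega$ is nonnegative and concave, with maximum $\min\{H,L\ell/4\}$. Therefore
$$
\psi(y+\ell)-\psi(y)\ge\ell\big(\min\{L\ell/8,H/2\}-\omega\big). \tag{10}
$$

**Proof of Proposition 3.** For (i), assume $m\le n$ by transposition. Let $J$ have equal positive entries in row $2$, columns $2,\dots,n$, and zeros elsewhere. Set $\omega=\sqrt{\bar\varepsilon}\le\delta$ and $T=1+\lfloor\Delta L/(36\bar\varepsilon)\rfloor$.

Feed the algorithm the constant gradient $\bar G=2\delta E_{11}-\omega J$. The accumulators are constant, so each update has the form $X_{t+1}=X_t-a_t\,w\odot\bar G$, with $a_t>0$ and $w_{ij}=(R_iC_j)^{-1/2}$. We have $w_{11}\le1/(4\delta^2)$. For $j\ge2$,
$$
R_2=n\varepsilon+\omega^2\le2n\varepsilon,\qquad C_j=m\varepsilon+\frac{\omega^2}{n-1}\le2m\varepsilon,
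$$
so $w_{2j}\ge1/(2\omega^2)$. Hence $y$ increases by some $\ell_t\ge a_t/(2\omega)$, while $2\delta x$ decreases by at most $a_t\le2\omega\ell_t$.

Take $Y=\{y_1,\dots,y_T\}$ in (9). Since $H/2\ge3\omega$, inequality (10) gives
$$
F(X_{t+1})-F(X_t)\ge\ell_t\big(\min\{L\ell_t/8,H/2\}-3\omega\big)\ge-\frac{18\omega^2}L.
$$
Thus $F(X_t)\ge-\Delta/2$ and $\nabla f(X_t)=\bar G$ for all $t\le T$. The constructed sequence is therefore the actual trajectory on $f$, which proves (i).

For (ii), suppose $\|G_t\|>\delta$. Then $S_t\le2\|G_t\|^2$. Let $a\le b$ be the two bounds in (W). Summing $(W_{t,ij}-a)(b-W_{t,ij})G_{t,ij}^2\ge0$ gives the Kantorovich-type inequality
$$
(a+b)\langle G_t,U_t\rangle\ge\|U_t\|^2+ab\|G_t\|^2\ge2\sqrt{ab}\,\|U_t\|\|G_t\|.
$$
Consequently,
$$
\frac{\langle G_t,U_t\rangle}{\|U_t\|}\ge\sqrt{a/b}\,\|G_t\|\ge\sqrt{\bar\varepsilon/2}.
$$
Also $\|U_t\|\ge1/\sqrt2$, so clipping is active and the step has length $\sqrt{\bar\varepsilon/2}/L$. By smoothness, $f$ decreases by at least $\bar\varepsilon/(4L)$. There can be at most $4\Delta L/\bar\varepsilon$ such steps before the first iterate with $\|G_t\|\le\delta$. ∎

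**Proof of Proposition 4.** Let $K=10^5$ and $\nu=mn\varepsilon$. For a small absolute constant $\kappa$, set
$$
\delta=\kappa\sigma\Big(\frac{\Delta L}{\varepsilon T}\Big)^{1/4},\quad\omega=\frac{\delta\sqrt{\bar\varepsilon}}\sigma,\quad\ell=\frac{8K\omega}L,\quad\Lambda=2\log(8T),\quad a_t=\frac{\alpha_t\sigma}{\bar\varepsilon}.
$$
The quantities $\delta,\omega,\ell$ are of order $T^{-1/4}$. Every requirement below that $T$ be large is independent of the step sizes.

*The weights.* Let $J$ have equal positive entries on $\{2,\dots,m\}\times\{2,\dots,n\}$ and zeros elsewhere. We use (9), with $Y$ specified below. The oracle returns
$$
G_t=g_tE_{11}+b_tJ,
$$
where $g_t\in\{\pm\sigma/2\}$ has mean $2\delta$ and is independent of $b_t$ and the past. Let $q_t=\sum_{k\le t}\pi_{k,t}b_k^2$, with $q_0=0$. We *stop* at the first $t$ with $q_{t-1}>\nu$ or $F(X_t)<-\Delta/2$. From then on, the oracle returns exact gradients. All descriptions below concern steps before stopping.

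We have $S_t=\sigma^2/4+q_t+\nu$ and $R_{t,1},C_{t,1}\ge\sigma^2/4$. For $i,j\ge2$,
$$
R_{t,i}=n\varepsilon+\frac{q_t}{m-1},\qquad C_{t,j}=m\varepsilon+\frac{q_t}{n-1}.
$$
Thus $W_t$ does not depend on $g_t$, and it takes a single value $W_t^y$ on the support of $J$. If $q_t\le2\nu$, then $\sigma^2/4\le S_t\le\sigma^2$, $R_{t,i}\le5n\varepsilon$, and $C_{t,j}\le5m\varepsilon$. Hence
$$
W_{t,11}\le4/\sigma,\qquad a_t/10\le\alpha_tW_t^y\le a_t. \tag{11}
$$
In particular, (11) holds whenever $\theta_tb_t^2\le\nu$.

*The oracle.* Call step $t$ *large* if $a_tL\ge K$. By monotonicity, the large steps form an initial segment. On them, set $b_t=-\omega$. The positions $y_t$ during this segment are deterministic and increasing, and end at a point $y_*$, with $y_*=0$ if the segment is empty. Let $Y$ consist of these positions together with $y_*+k\ell$ for all integers $k\ge0$. Then $b_t=\psi'(y_t)$ on large steps.

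After the large steps, we will maintain
$$
y_t=y_*+k_t\ell+v_t,\qquad k_t\in\{0,1,\dots\},\qquad0\le v_t\le2\omega/L. \tag{12}
$$
At such a point, $\psi'(y_t)=-\omega+Lv_t/2$. Define
$$
\bar a_t=\frac{80\omega\ell}\nu+10\ell\sqrt{\frac{\theta_t\Lambda}\nu}.
$$
A step that is not large is *idle* if $a_t<\bar a_t$, and *active* otherwise. On idle steps, set $b_t=\psi'(y_t)$.

On an active step, every $\gamma\in[0,10\ell/a_t]$ satisfies $\theta_t\gamma^2\le\nu/\Lambda$. By (11), the choice $b_t=-\gamma$ would move $y$ forward by an amount in $[a_t\gamma/10,a_t\gamma]$, and this amount is continuous in $\gamma$. Let $\gamma_t$ be the smallest value for which it equals $\ell-v_t$. Then
$$
4\omega\le\frac\ell{2a_t}\le\gamma_t\le\frac{10\ell}{a_t}.
$$
With $p_t=\omega/\gamma_t\le1/4$, set
$$
b_t=\begin{cases}-\gamma_t,&\text{with probability }p_t,\\[2pt]\dfrac{Lv_t}{2(1-p_t)},&\text{with probability }1-p_t.\end{cases}
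$$
Its conditional mean is $\psi'(y_t)$. We call the first outcome a *jump*. It increases $k_t$ by one and resets $v_t$ to zero.

We next check (12). Before the first idle step, $v_t=0$, because an active step without a jump then has $b_t=0$. For large $T$, we have $\max_t\bar a_tL\le1$. By monotonicity, $a_tL\le1$ from the first idle step onward. An idle step then replaces $v_t$ by a convex combination of $v_t$ and $2\omega/L$. An active step without a jump replaces it by a point of $[0,v_t]$. So (12) is preserved.

Except on jumps, $b_t^2\le2\omega^2$. On active steps, $p_t\gamma_t^2\le10\omega\ell/a_t\le\nu/8$. For large $T$, every step therefore satisfies
$$
\theta_tb_t^2\le\nu/\Lambda,\qquad\mathbb E[b_t^2\mid\mathcal F_{t-1}]\le\nu/4. \tag{13}
$$
The oracle is unbiased and has variance at most $\sigma^2/4+\nu/4\le\sigma^2$, so (BV) holds.

*The accumulator stays small.* For this estimate only, set $b_k=0$ after stopping. By (13), the variables $z_k=\Lambda\pi_{k,t}b_k^2/\nu$ lie in $[0,1]$. Using $e^z\le1+2z$ on that interval,
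$$
\mathbb E[e^{z_k}\mid\mathcal F_{k-1}]\le e^{\Lambda\pi_{k,t}/2}.
$$
Hence $\mathbb E e^{\Lambda q_t/\nu}\le e^{\Lambda/2}$ and $\Pr(q_t>\nu)\le1/(8T)$. The accumulator causes a stop by time $T$ with probability at most $1/8$.

*The iterates stay in the corridor.* Let $\lambda=16/\Delta$, and let $d_t=2\delta\alpha_tW_{t,11}g_t$ be the decrease of $2\delta x$ at step $t$. Conditionally on $\mathcal F_{t-1}$ and $b_t$, inequality (11) shows that $d_t$ has mean at most $16a_t\omega^2$ and that $|d_t|\le4a_t\omega\sqrt{\bar\varepsilon}$. By (E), $8\lambda\bar\varepsilon\le L/K$. Hoeffding's lemma therefore gives
$$
\frac1\lambda\log\mathbb E[e^{\lambda d_t}\mid\mathcal F_{t-1},b_t]\le\min\Big\{a_t\omega^2\Big(16+\frac{a_tL}K\Big),\ 4a_t\omega\sqrt{\bar\varepsilon}\Big\}. \tag{14}
$$

On a large step, $y$ advances by at least $a_t\omega/10$ to the next point of $Y$. For large $T$ we have $\omega\le H/4$, so by (10), $\psi$ increases by at least
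$$
\min\Big\{\frac{a_t^2L\omega^2}{1600},\ \frac{a_t\omega H}{40}\Big\}.
$$
Each term is at least the corresponding term of (14), by $a_tL\ge K$ and (E).

On all other steps, (14) is at most $17a_t\omega^2$. For large $T$, (10) shows that $\psi$ increases by at least $\zeta=(K-1)\omega\ell$ across each period of length $\ell$, and also $\lambda\zeta\le1$. On an active step, $p_t\ge a_t\omega/(10\ell)$, so
$$
\frac1\lambda\log\mathbb E\big[e^{-\lambda\zeta(k_{t+1}-k_t)}\mid\mathcal F_{t-1}\big]\le-\frac{p_t\zeta}2\le-\frac{K-1}{20}a_t\omega^2\le-17a_t\omega^2.
$$

Define $\widehat F_t=F(X_t)$ during the large steps and $\widehat F_t=2\delta x_t+\psi(y_*)+\zeta k_t$ afterwards. By (12), $F(X_t)\ge\widehat F_t-2\omega^2/L$. Put
$$
I_t=17\omega^2\sum_{k<t,\ k\text{ idle}}a_k.
$$
The preceding estimates show that the stopped process $\exp(-\lambda(\widehat F_t+I_t))$ is a supermartingale starting at $1$. Moreover,
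$$
I_T\le17\omega^2\sum_{t\le T}\bar a_t=10880K\kappa^4\Delta+O\big(T^{1/4-c/2}\sqrt{\log T}\big).
$$
Choose $\kappa$ with $10880K\kappa^4\le1/8$. Since $c>1/2$, we get $I_T+2\omega^2/L\le\Delta/4$ for large $T$.

A stop with $F(X_t)<-\Delta/2$ at some $t\le T$ would therefore make the supermartingale exceed $e^4$. By Ville's inequality, this has probability at most $e^{-4}$. With probability at least $1-1/8-e^{-4}>3/4$, no stop occurs by time $T$, and $\|\nabla f(X_t)\|\ge2\delta$ for all $t\le T$. ∎
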